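# Convergence-divergence models with rate variation: Identifiability and sample complexity when sister taxa can converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence-divergence models (CDMs) allow lineages of a principal tree to become more similar over intervals of time. The consistency theory of Mitchell and Holland excludes sister convergence and repeated convergence, and does not date the epochs. We show that variation in evolutionary rate can remove these obstacles. We use equal-input substitution models, which include their 2-state model, and let the rate of a site multiply the whole rate matrix.

Suppose each pair of taxa converges in at most $m$ episodes, and one known pair never converges. Then the site distributions of any $2m+2$ loci with distinct unknown rates determine the unrooted principal tree. Under a molecular clock they determine the entire CDM, including the dates of all epochs up to a common scale. In the worst case, a number of loci linear in $m$ is necessary. For symmetric substitution with gamma rates across sites, one alignment suffices if the number of taxa is large relative to the height of the tree and the amount of convergence.

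Finally, we allow any number of episodes. Suppose the tree has bounded diameter, its internal edges have length at least $f$, new species diverge by at least $f$ before converging with each other, and locus rates have gamma-like tails. Given one known non-converging pair, $\exp(\Theta(f^{-1/2}))$ sites are necessary and sufficient to recover the unrooted tree.

**Keywords:** phylogenetics, convergence-divergence models, sister convergence, rate variation, identifiability, sample complexity

## 1 Rate variation as a source of information on convergence

Speciation can be undone. Two species of stickleback in Enos Lake, for example, collapsed into a hybrid swarm (Taylor et al. 2006). For a history containing such events, one would like to know the order in which the species arose, which of them later converged, and when each period of convergence began and ended.

Convergence-divergence models (CDMs) were designed to describe these histories. They originate with Sumner et al. (2012), who observed that the rate matrix keeping two lineages identical before a speciation also draws diverged lineages together. Mitchell (2016) and Mitchell et al. (2018) studied small CDMs. Under the binary symmetric model they found that two sisters which diverge and then converge cannot be told apart from two sisters which diverged more recently.

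Mitchell and Holland (2025) developed inference for $N$ taxa. Their assumptions exclude sister convergence, repeated or nested convergence, and convergence groups of more than two lineages. Their consistency theorems for the tree and the groups also require weak convergence, and the epochs are left undated. Thus the theory does not cover the collapse of a pair of sister species, or say when convergence took place. Recent identifiability results for lateral gene transfer (Kubatko et al. 2026; Olds and Sullivant 2026) concern a different process.

In this work on CDMs, all sites evolve at the same rate. Rate variation is normally a hindrance in phylogenetics. An unknown rate distribution can hide the topology of a tree (Steel et al. 1994) or its dates (Evans and Warnow 2004). Positive results, such as those of Allman et al. (2008) and Mossel and Roch (2013), show that trees remain identifiable in spite of it.

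For CDMs, rate variation supplies information that is otherwise absent. We prove three groups of results for equal-input substitution models in which the rate of a site scales both divergence and convergence.

1. **Rate classes.** If each pair of taxa has at most $m$ episodes of convergence and one known pair has none, then $2m+2$ rate classes identify the unrooted principal tree. Under a clock they identify the whole dated CDM, up to scale (Theorem 3). Convergence may be arbitrarily strong, nested, between sisters, or among many lineages at once. No genericity is needed. With at most $(m-1)/2$ classes, even the topology can be unidentifiable (Theorem 5).
2. **One alignment.** Under symmetric substitution with gamma rates of unknown shape, the rate classes need not be observed. A suitable outgroup clade identifies the history of the ingroup. Alternatively, a large enough tree with few converging edges needs no outgroup (Theorem 6).
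3. **Sample complexity.** With no bound on the number of episodes, and under the conditions of Section 7, recovering the tree at resolution $f$ takes $\exp(\Theta(f^{-1/2}))$ sites. For a fixed number of taxa, recovering the cumulative divergence of every pair to accuracy $\eta$ takes $\exp(\Theta(\eta^{-1}))$ sites (Theorems 7 and 8).

Several of our tools are classical. The uniqueness argument comes from Markov's moment problem and total positivity (Krein and Nudel'man 1977; Karlin 1968). Bhaskar and Song (2014) used sign changes in a similar way for population size histories, whose statistical limits were studied by Kim et al. (2015) and Terhorst and Song (2015). Using edge-disjoint pairs of taxa to probe the rate of a site follows Mossel and Roch (2013). Our use of the Borsuk–Ulam theorem follows Hobby and Rice (1965). The square-root exponent and its pigeonhole lower bound have counterparts for polynomials with restricted coefficients (Borwein et al. 1999).

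## 2 Modeling convergence at sites with different rates

Fix $k\ge2$ states and a distribution $\Pi$ on them with positive entries. A *reset* of a set $S$ of taxa draws one state from $\Pi$ and gives it to every taxon in $S$. Let $\mathbf R_S$ be the Markov matrix of this operation.

For $k=2$, the matrix $\lambda(\mathbf R_S-\mathbf I)$ moves the taxa of $S$ to the all-ones state at rate $\lambda\Pi_1$ and to the all-zeros state at rate $\lambda\Pi_0$. By Proposition 1 of Mitchell and Holland (2025), this is their rate matrix for a convergence-divergence group.

For general $k$, each lineage follows the equal-input model, whose description by resets is standard (see Casanellas and Steel 2017). This extension is forced if converging taxa may only jump to identical states and each follows the same Markov model. Indeed, for $l\notin\{i,j\}$, the rate from $(i,j)$ to $(l,l)$ must equal both the rate from $i$ to $l$ and the rate from $j$ to $l$.

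At a site of rate $s$, every rate matrix is multiplied by $s$. Consider two sisters that diverge for time $t_1$, converge for time $t_2$, and then diverge for time $t_3$, all with $\lambda=1$. The probability that they carry the same draw from $\Pi$ is
$$
e^{-2st_3}-e^{-s(2t_3+t_2)}+e^{-s(2t_3+t_2+2t_1)}.
$$
At one rate this is a single number, which a tree can match. As a function of $s$, it reveals all three times. We show below that a formula of this kind holds for every pair of taxa in every CDM.

## 3 Definitions and assumptions

### 3.1 CDMs with time-dependent rates

Let $T$ be a rooted binary tree with dated nodes, on a set $X$ of $N$ taxa. Time $t$ is measured backwards from the leaves. A *lineage* at time $t$ is an edge present at that time, identified with its set of descendant taxa.

**Definition 1.** A *CDM* with principal tree $T$ consists of $\Pi$ and bounded measurable rates $\lambda_S(t)\ge0$ for the non-empty sets $S\subseteq X$. We require that:

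- $\lambda_S(t)=0$ unless $S$ is a union of lineages at time $t$;
- every lineage $e$ has positive *total rate* $\sum_{S\supseteq e}\lambda_S(t)$;
- over every time interval immediately following a node, the sets containing exactly one of its daughter lineages have positive integrated rate.

At a site of rate $s$, all taxa receive one common draw from $\Pi$ at the root. They then evolve with rate matrix $s\sum_S\lambda_S(t)(\mathbf R_S-\mathbf I)$.

The third condition says that a node marks the moment at which its daughters cease to be identical.

**Definition 2.** An *epoch CDM* is a CDM whose time axis divides into finitely many epochs. In each epoch the lineages and rates are constant, and the sets with positive rate partition $X$. These sets are the *groups*. A *convergence group* is a group containing at least two lineages. Its *convergence parameter* is its rate times the epoch length. An *episode* of two taxa is a maximal time interval during which they lie in distinct lineages of one group.

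Epoch CDMs with $k=2$ include every model satisfying the assumptions of Mitchell and Holland (2025). Definition 1 also allows partial convergence, of an intensity that changes continuously.

The *length* of an edge is the integral of its total rate, and $d(a,b)$ is the length of the path between taxa $a$ and $b$. A CDM has a *clock* if all total rates equal one constant. In that case we measure time so that the constant is $1$.

### 3.2 Assumptions

1. All sites evolve on the same CDM and are independent given their rates.
2. In Sections 5 and 7, sites are grouped into known classes, called *loci*. Sites in a locus share one unknown rate.
3. In Sections 5 and 7, there is a known *reference pair* $o,o'$ that never converge with each other. That is, after they split, no set with positive rate contains both. Either may converge with other taxa.

An outgroup that takes no part in convergence forms a reference pair with any other taxon. Only products of site rates and edge lengths affect the data, so under Assumption 3 we fix the scale by setting $d(o,o')=1$. A clock is assumed only where stated.

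## 4 Divergence profiles of pairs of taxa

Let taxa $a$ and $b$ split at time $\tau$. Let $p(t)$ be the total rate of sets containing exactly one of them, and let $q(t)$ be the total rate of sets containing both. Put
$$
U(t)=\int_0^t(p+q),\qquad L_{ab}=U(\tau).
$$

**Definition 3.** The *divergence profile* $\varphi_{ab}:(0,\infty)\to[0,1]$ is given by
$$
\varphi_{ab}(U(t))=\frac{p(t)}{p(t)+q(t)}\quad(0<t<\tau),\qquad \varphi_{ab}(u)=0\quad(u>L_{ab}).
$$
The *cumulative divergence* is $\Phi_{ab}(u)=\int_0^u\varphi_{ab}$.

We identify profiles that agree almost everywhere. In an epoch CDM the profile is $1$ while the pair diverges and $0$ while it converges. A pair with at most $m$ episodes therefore has a profile with at most $2m+1$ jumps.

Write $\xi_a$ for the state of taxon $a$. Set $\kappa=1-\sum_i\Pi_i^2$ and $y_{ab}(s)=\mathbb P(\xi_a\ne\xi_b\mid s)/\kappa$.

**Proposition 1.** *For every CDM and every pair of taxa,*
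$$
y_{ab}(s)=s\int_0^\infty\varphi_{ab}(u)e^{-su}\,du. \tag{1}
$$
*Moreover, $L_{ab}$ is the right endpoint of the essential support of $\varphi_{ab}$, and*
$$
d(a,b)=2L_{ab}-\int_0^\infty\varphi_{ab}. \tag{2}
$$
*Under a clock, the point $u\le L_{ab}$ corresponds to time $u-\Phi_{ab}(u)/2$.*

**Proposition 2.** *Suppose two CDMs on $X$ have the same profiles.*

*(a) They have the same unrooted principal tree, with the same edge lengths.*

*(b) If both have a clock, they have the same rooted dated tree. If in addition one is an epoch CDM, all their rates $\lambda_S(t)$ agree for almost every $t$.*

*(c) Suppose both are epoch CDMs in which no two consecutive epochs contain convergence groups and all convergence parameters are distinct. Then they have the same convergence groups and convergence parameters. Any two groups sharing a converging pair occur in the same order.*

Both propositions are proved in Appendix A. It remains to determine when the profiles can be recovered.

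## 5 CDM identifiability from rate classes

**Theorem 3.** *Let $\mathcal N$ be an epoch CDM with a reference pair, in which each pair of taxa has at most $m$ episodes. Consider at least $2m+2$ loci with distinct positive rates. Suppose a CDM $\mathcal N'$ with the same reference pair, and with any locus rates, gives the same pairwise site distributions at each locus. Then the two sets of locus rates agree, and $\mathcal N$ and $\mathcal N'$ have the same profiles.*

*For an arbitrary CDM $\mathcal N$ with a reference pair, the same conclusion holds for any bounded infinite set of locus rates.*

The competitor $\mathcal N'$ need not be an epoch CDM, and the number of its episodes is not bounded. By Proposition 2(b), a clock epoch CDM is therefore identified among all clock CDMs with that reference pair.

**Corollary 4.** *In the setting of the first part of Theorem 3, suppose an upper bound $D$ on all distances is known. As the common length of the loci tends to infinity, the number and positions of the jumps of each profile can be estimated consistently. So can all distances and the unrooted principal tree.*

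The proofs are in Appendix B. The next theorem shows that the number of rate classes in Theorem 3 has the right order.

**Theorem 5.** *Fix $\Pi$ and any $r$ positive rates. There are two clock epoch CDMs, with principal trees $(o,(a,(b,c)))$ and $(o,(b,(a,c)))$, that give the same site distribution at each of these rates. Each has at most $2r+1$ convergence epochs, involving only the terminal edges of $a,b,c$.*

*The equality persists if any further taxa are attached, in the same way, outside the clade $\{a,b,c\}$. If more epochs are allowed, the ambiguity holds on a non-empty open set of epoch lengths of the first CDM.*

The proof is in Appendix C. Taking $r=1$ shows that, with equal rates, three convergence epochs can hide the topology however many other taxa are sampled.

## 6 CDM identifiability from a single alignment

We now drop Assumptions 2 and 3. Each site has an independent, unobserved rate from a gamma distribution with mean $1$ and unknown shape $\alpha$. In this section $\Pi$ is uniform, as in the binary symmetric and Jukes–Cantor models.

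An edge is *converging* if, at some time, a set with positive rate contains both its lineage and another lineage. Otherwise it is *free*. A *cherry* is a pair of leaves with a common parent. The *height* of a tree is the largest number of edges on a path from the root to a leaf.

**Theorem 6.** *Let $\Pi$ be uniform. Let $\mathcal N$ be an epoch CDM with at most $m$ episodes per pair, and let $\mathcal N'$ be any CDM on the same taxa. Suppose that, with gamma shapes $\alpha$ and $\alpha'$, they give the same site distribution.*

*(a) Suppose that in both CDMs a set $O$ is the clade below one child of the root, and all edges within this clade are free. Suppose that in $\mathcal N$ the clade has $M\ge3$ cherries, whose path lengths have at least $2m+2$ distinct subset sums. Then $\alpha=\alpha'$, and the profiles agree for all pairs in $X\setminus O$.*

*(b) Suppose instead that each CDM has at most $m$ converging edges, the principal tree of $\mathcal N$ has height $h$, and*
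$$
N\ge2(m+1)^2(m+3)h.
$$
*Then $\alpha=\alpha'$, and all profiles agree.*

The proof is in Appendix D.

In (a), the subset-sum condition always holds if $M\ge2m+1$. For generic lengths it holds as soon as $2^M\ge2m+2$. Thus $O(\log m)$ outgroup taxa suffice, even if every ingroup edge is converging.

In (b), no outgroup is needed and the free edges are not known in advance. For trees of height $O(\log N)$, the bound allows $m$ of order $(N/\log N)^{1/3}$.

## 7 Inferring principal trees under unrestricted convergence

We return to Assumptions 1–3 and place no bound on the number of episodes. Locus rates are drawn independently from an unknown distribution $\nu$. We assume that, for some constant $\Lambda$ and all $s\ge1$,
$$
\nu([s,\infty))\le\Lambda e^{-s/\Lambda},\qquad
\nu(I)\ge\frac{|I|\,e^{-\Lambda s}}{\Lambda}\quad\text{for every interval }I\subseteq[1,s]. \tag{3}
$$
Every gamma distribution satisfies (3), with or without an added class of invariable loci.

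Fix $D\ge1$. Let $\mathcal M(D,f)$ be the class of CDMs with a reference pair, on any number of taxa, such that:

- all distances are at most $D$;
- all internal edges have length at least $f$;
- $L_{ab}\ge f$ and $\varphi_{ab}=1$ on $(L_{ab}-f,L_{ab})$ for every pair.

The last condition says that newly separated taxa diverge by $f$ before they start to converge with each other. After that, convergence is unrestricted.

**Theorem 7.** *Assume (3). There are constants $c,C>0$, depending only on $D,\Pi,\Lambda$, such that the following hold for all sufficiently small $f$.*

*(a) With at most $\exp(Cf^{-1/2})$ sites, suitably divided into loci, Algorithm 1 returns the unrooted principal tree of any CDM in $\mathcal M(D,f)$ with probability at least $0.95$.*

*(b) No method has this guarantee with fewer than $\exp(cf^{-1/2})$ sites, however they are divided into loci. This holds even for four-taxon clock epoch CDMs, and even if all locus rates are revealed.*

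The algorithm estimates the moments $\mu_i=\int u^i\varphi_{ab}(u)\,du$ and uses them to locate the end of each profile. Let $T_J$ be the Chebyshev polynomial of the first kind, and define the polynomial
$$
P_J(w)=\left(\frac{1-T_J(1-2w)}{2w}\right)^2.
$$

**Algorithm 1: Inference of the principal tree**

**Input:** Aligned loci, the reference pair, and $D,f$.

1. Set $\eta=f/8$, $J=\lceil\sqrt{28D/\eta}\,\rceil$ and $\Delta=1/(600D)$. Set $r=C_0J$, where $C_0$ is a sufficiently large integer depending on $D$.
2. Estimate $\kappa$ from the state frequencies of one sequence. At each locus, estimate every $y_{ab}$ from the proportion of differing sites. Where it is defined, put $\hat s=-\log(1-\hat y_{oo'})$.
3. For $j=1,\dots,r$, select a locus with $\hat s\in I_j=[(r+2j-1)\Delta,(r+2j)\Delta]$. Report failure if there is none.
4. For each pair $a,b$:
   1. Interpolate the $r$ points $(\hat s,\hat y_{ab}/\hat s)$ by a polynomial $\sum_{i<r}\hat\mu_i(-s)^i/i!$.
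   2. For $z\in\eta\mathbb Z\cap[0,D]$, estimate $\Psi(z)=\int\varphi_{ab}(u)P_J((z-u)/D)\,du$ by substituting $\hat\mu_i$ for $\mu_i$.
   3. Let $\hat L$ be the largest such $z$ with $\hat\Psi(z)\ge3D^2/\eta$, and set $\hat d(a,b)=2\hat L-\hat\mu_0$.
5. Resolve each quartet by the smallest of its three sums of estimated distances.

**Output:** The unrooted tree displaying these quartets.

The intermediate history is harder to recover than the tree.

**Theorem 8.** *Assume (3). Consider all $N$-taxon CDMs with a reference pair and distances at most $D$. There are constants $c,C>0$, depending only on $D,\Pi,\Lambda$, such that the following hold for all sufficiently small $\eta$.*

*(a) With at most $e^{C/\eta}\log N$ sites, suitably divided into loci, all functions $\Phi_{ab}$ can be estimated uniformly to within $\eta$ with probability at least $0.95$.*

*(b) At least $e^{c/\eta}$ sites are necessary, even for three-taxon clock epoch CDMs with revealed rates.*

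The upper bounds are proved in Appendix E and the lower bounds in Appendix F. The two exponents differ for a simple reason. Polynomials of degree $J$ resolve distances of order $J^{-2}$ at the end of an interval, but only $J^{-1}$ in its interior. A speciation lies at the end of a profile, whereas convergence can lie anywhere.

## 8 Discussion

The confounding of sister convergence with recent speciation depends on all sites having the same rate. With enough rate classes and a reference pair, the principal tree of every epoch CDM is identifiable. Under a clock, so are the beginning and end of each period of convergence. Theorems 7 and 8 give the worst-case amount of data needed when the history may be arbitrarily complicated. Their constants are large, and Algorithm 1 is intended to establish the exponent.

The main modeling restriction is that the rate of a site scales convergence as well as divergence. This is the usual way to add rate variation to a Markov model, and it suits convergence through shared substitutions. It need not suit migration at a rate unrelated to the substitution rate. We have also assumed that all loci share one CDM, which excludes incomplete lineage sorting.

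Theorem 6 is an identifiability result, and we have not bounded the sample size it requires. We do not know whether it extends to non-uniform $\Pi$, or whether the dependence on height in part (b) can be removed.

## Appendix A Proofs of Propositions 1 and 2

Throughout the appendices we generate a site as follows. Resets of each set $S$ occur at the points of independent Poisson processes with intensities $s\lambda_S(t)$. Each reset carries an independent draw from $\Pi$, and the root counts as a reset of $X$. Every taxon displays the draw of the most recent reset containing it.

Call a pair *split* if the most recent reset containing either member contains exactly one of them.

**Proof of Proposition 1.** Condition on the reset times. A split pair displays two independent draws, which differ with probability $\kappa$. Any other pair displays a single draw. Thus $y_{ab}(s)$ is the probability that $\{a,b\}$ is split.

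On the scale $u=U(t)$, resets containing $a$ or $b$ form a Poisson process of rate $s$ on $(0,L_{ab})$. A reset at $u$ contains exactly one of them with probability $\varphi_{ab}(u)$. Resets older than $\tau$ contain both or neither. This proves (1).

The statement about the support follows from the third condition of Definition 1. The total rates of the two lineages sum to $p+2q=2(p+q)-p$, so
$$
\int_0^t(p+2q)=2U(t)-\Phi_{ab}(U(t)).
$$
At $t=\tau$ this is (2). Under a clock the left side is $2t$, which gives the last claim. ∎

**Proof of Proposition 2.** (a) By Proposition 1, the profiles determine all distances. A tree metric determines its unrooted tree and positive edge lengths (Semple and Steel 2003).

(b) Taxa $a,b$ split at time $d(a,b)/2$, so the dated trees agree. The profile determines the correspondence between $u$ and $t$, and hence $p/(p+q)$ at almost every $t<\tau$. Together with $p+2q=2$, this determines $p$ and $q$. For $t>\tau$ we have $p=0$ and $q=1$.

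Suppose the first model is an epoch CDM. At almost every time, pairs within one of its groups have $p=0$, and pairs in different groups have $q=0$. In the second model, a set with positive rate can therefore neither divide one of these groups nor meet two of them. It must be one of the groups, and the clock forces its rate to be $1$.

(c) Take a convergence group, and two taxa in distinct lineages of it. The adjacent epochs have no convergence groups. By the third condition of Definition 1, the epoch does not begin with the speciation separating the two taxa. The epoch is therefore a complete episode of the pair. It appears in their profile as a maximal zero interval inside $(0,L_{ab})$, whose length is the convergence parameter. Every such interval arises in this way.

The parameters are distinct. Hence the pairs having a zero interval of a given length form the complete multipartite graph whose parts are the lineages of one convergence group. This graph determines the group. The positions of two zero intervals in a common profile determine their order. ∎

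## Appendix B Proofs of Theorem 3 and Corollary 4

We use the following classical fact.

**Lemma 1A.** *Let $\psi$ be integrable on $(0,\infty)$ and not almost everywhere zero. Suppose $(0,\infty)$ divides into $j+1$ intervals, on each of which $\psi\ge0$ or $\psi\le0$. Then $\int\psi(u)e^{-su}\,du$ has at most $j$ zeros in $[0,\infty)$.*

*Proof.* By merging intervals and decreasing $j$, we may assume that the assigned signs alternate. Suppose $s_0,\dots,s_j$ are distinct zeros. Some non-zero linear combination $E(u)$ of the functions $e^{-s_iu}$ vanishes at the $j$ breakpoints.

By Rolle's theorem, such a combination has at most $j$ real zeros counted with multiplicity. So $E$ changes sign at each breakpoint and vanishes nowhere else. Then $E\psi$ has constant sign and is not almost everywhere zero. This contradicts $\int E\psi=0$. ∎

**Proof of Theorem 3.** The distribution of one taxon is $\Pi$, so both models have the same $\kappa$. The reference pair has $y_{oo'}(s)=1-e^{-s}$, so they have the same locus rates.

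Fix a pair and put $\psi=\varphi_{ab}-\varphi'_{ab}$. By (1), the Laplace transform of $\psi$ vanishes at every positive locus rate. Since $0\le\varphi'_{ab}\le1$, we have $\psi\ge0$ where $\varphi_{ab}=1$ and $\psi\le0$ where $\varphi_{ab}=0$. If $\psi\ne0$, Lemma 1A allows at most $2m+1$ zeros. Thus $\psi=0$.

For an arbitrary CDM, $\psi$ is bounded and has bounded support, so its transform is entire. A bounded infinite set of zeros forces the transform, and hence $\psi$, to vanish. ∎

**Proof of Corollary 4.** Let each locus have $\ell$ sites. The estimates $\hat s$ and $\hat y_{ab}$ in step 2 of Algorithm 1 have errors $O_{\mathbb P}(\ell^{-1/2})$. For a profile supported in $[0,D]$,
$$
|y'(s)|=\left|\int\varphi(u)(1-su)e^{-su}\,du\right|\le D. \tag{1A}
$$

Consider the $\{0,1\}$-valued functions supported in $[0,D]$ for which (1), evaluated at each $\hat s$, is within $\ell^{-1/3}$ of $\hat y_{ab}$. Choose one, $\hat\varphi$, with the fewest jumps. Suppose the true profile has $j$ jumps. It is a candidate with probability tending to $1$, and then $\hat\varphi$ has at most $j$ jumps.

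The $\{0,1\}$-valued functions supported in $[0,D]$ with at most $j$ jumps form a compact subset of $L^1$. The map to the values of (1) at the true rates is continuous. By the proof of Theorem 3, only the true profile has the true image. Thus $\hat\varphi\to\varphi_{ab}$ in $L^1$, in probability.

A sufficiently close function has a jump near each of the $j$ true jumps, and so has no others. The remaining claims follow from (2) and the four-point condition. ∎

## Appendix C Proof of Theorem 5

Consider three types of epoch on $\{a,b,c\}$, with every group having rate $1$:
$$
\mathsf A:\ \{a\}\,|\,\{b,c\},\qquad
\mathsf B:\ \{b\}\,|\,\{a,c\},\qquad
\mathsf D:\ \{a\}\,|\,\{b\}\,|\,\{c\}.
$$
A *word* $w$ is a sequence of such epochs with specified durations, listed from oldest to most recent. Write $|w|$ for its total duration and $\mathbf M_w(s)$ for its transition matrix at rate $s$. This matrix is invertible.

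Suppose $|w|<1/2$ and $w$ begins with $\mathsf{AD}$ or $\mathsf{BD}$. Define a clock CDM $\mathcal N(w)$ as follows. The root, at time $1/2$, separates $o$ from a single lineage $\{a,b,c\}$. From time $|w|$ onwards, the word $w$ acts on $a,b,c$.

An initial $\mathsf A$ acts on identical taxa, so it separates $a$ from the common ancestor of $b$ and $c$. The principal tree is then $(o,(a,(b,c)))$. An initial $\mathsf B$ gives $(o,(b,(a,c)))$. Later epochs of types $\mathsf A$ and $\mathsf B$ are convergence epochs. The pair $o,a$ is a reference pair at distance $1$.

The site distribution depends on $w$ only through $|w|$ and $\mathbf M_w(s)$. This remains true when further taxa are attached outside the clade.

**Two words with the same matrices.** Let the rates be $s_1,\dots,s_r$. Put $n=2r+2$ and $\delta=1/(4n+4)$. For $x\in\mathbb R^n$ with $\sum|x_i|=\delta$, let $w(x)$ consist of $n$ blocks. Block $i$ begins with $\mathsf A$ for time $x_i$ if $x_i>0$, or with $\mathsf B$ for time $-x_i$ if $x_i<0$. In all cases it ends with $\mathsf D$ for time $\delta$. Then $|w(x)|=1/4$, and $w(-x)$ is obtained from $w(x)$ by exchanging $a$ and $b$.

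The matrix $\mathbf M_w(s)$ is determined by the joint law of the set of taxa not reset during $w$ and the partition of the others by most recent reset. The law of that set depends only on the total durations of the three epoch types. The only possible non-singleton blocks of the partition are $\{b,c\}$ and $\{a,c\}$. Thus the joint law is determined by the three total durations and four probabilities:

- that $\{b,c\}$ is a block;
- that $\{b,c\}$ is a block and $a$ is not reset;
- the same two probabilities with $a$ and $b$ exchanged.

Let $F_j(x)$ and $G_j(x)$ be the first two probabilities for $w(x)$ at rate $s_j$. The other two are $F_j(-x)$ and $G_j(-x)$. The map
$$
x\longmapsto\Big(\sum_ix_i,\ \big(F_j(x)-F_j(-x)\big)_{j\le r},\ \big(G_j(x)-G_j(-x)\big)_{j\le r}\Big)
$$
is continuous and odd, from a sphere of dimension $2r+1$ to $\mathbb R^{2r+1}$. By the Borsuk–Ulam theorem it has a zero $x$. At this zero, $\mathbf M_{w(x)}(s_j)=\mathbf M_{w(-x)}(s_j)$ for all $j$.

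Delete from both words the blocks preceding the first non-zero coordinate of $x$. These blocks are common to the two words and their matrices are invertible, so the equalities persist. We obtain words $w,w'$ of equal duration, beginning with $\mathsf{AD}$ and $\mathsf{BD}$ respectively. Each has at most $n-1=2r+1$ convergence epochs. The models $\mathcal N(w)$ and $\mathcal N(w')$ are as required.

**An open set.** We use the standard accessibility theorem (Krener 1974) in the following form. If matrices $Z_i$ generate the Lie algebra of a connected Lie group $G$, then some map
$$
(t_1,\dots,t_l)\longmapsto e^{t_lZ_{i_l}}\cdots e^{t_1Z_{i_1}}
$$
is a submersion into $G$ at a point with positive coordinates. By analyticity, these coordinates can be taken arbitrarily small.

Apply this to the three matrices $\operatorname{diag}(s_1\mathbf Q,\dots,s_r\mathbf Q)$, where $\mathbf Q$ is the rate matrix of $\mathsf A$, $\mathsf B$ or $\mathsf D$. We obtain a word $v$ with $|v|<1/4$ such that perturbing its durations covers a neighborhood of its image in $G$.

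The words $wv$ and $w'v$ have the same image. Every sufficiently small perturbation of the durations of $wv$ is therefore matched by some $w'v'$. The total durations also agree, because the transition matrix of a single taxon determines the elapsed time. ∎

## Appendix D Proof of Theorem 6

Put $Z_{ab}=1-\mathbf 1\{\xi_a\ne\xi_b\}/\kappa$. Call a pair *free* if every edge on its path is free. A free pair has $1-y_{ab}(s)=e^{-sd(a,b)}$.

The following lemma extends a standard independence property of symmetric tree models (see Mossel and Roch 2013).

**Lemma 2A.** *Let $\Pi$ be uniform. Suppose the pairs $\{a_i,b_i\}$ have edge-disjoint paths, and at most one of them is not free. Then*
$$
\mathbb E\Big[\prod_iZ_{a_ib_i}\,\Big|\,s\Big]=\prod_i\big(1-y_{a_ib_i}(s)\big).
$$

*Proof.* No reset acts on edges of two of the paths, since both edges would then be converging. Whether a pair is split depends only on the resets acting on its path. The events that the pairs are split are therefore independent.

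Now condition on all reset times. Pairs that are not split contribute a factor $1$. If some pairs are split, consider the most recent reset of each split pair, and let $\zeta$ be the most recent of these. Say $\zeta$ splits pair $i$.

If a member of another split pair displayed the draw of $\zeta$, then $\zeta$ would also be the most recent reset of that pair. It would split both pairs and so act on both paths, which is impossible. Thus the draw of $\zeta$ affects the product only through one member of pair $i$. Averaging over this uniform draw gives $0$.

The expectation is therefore the probability that no pair is split, which is the stated product. ∎

Let $T$ and $T'$ be the two principal trees. Write $T|Y$ for the rooted tree induced on $Y\subseteq X$.

**Lemma 3A.** *In the setting of Theorem 6, suppose all pairs in $Y$ are free in both CDMs, and $T|Y$ has at least three cherries. Then $\alpha=\alpha'$ and $d=d'$ on $Y$.*

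*Suppose also that some cherries of $T|Y$ have paths sharing no edge with the path from $a$ to $b$, in either tree. If their lengths have at least $2m+2$ distinct subset sums, then $\varphi_{ab}=\varphi'_{ab}$.*

*Proof.* Choose a cherry of $T'|Y$, and then a cherry of $T|Y$ having no taxon in common with it. Their paths are edge-disjoint in both trees. Let $g_1$ and $g_2$ be the expectations of their $Z$ variables, and let $g_{12}$ be the expectation of the product. These numbers are the same in both models.

We have $\mathbb E e^{-sz}=(1+z/\alpha)^{-\alpha}$. By Lemma 2A, $\beta=1/\alpha$ therefore solves
$$
1-g_1^{-\beta}-g_2^{-\beta}+g_{12}^{-\beta}=0.
$$
So do $\beta=1/\alpha'$ and $\beta=0$. Since $0<g_{12}<g_1,g_2<1$, Descartes' rule for exponential sums allows at most two real solutions. Hence $\alpha=\alpha'$.

The expectations of the $Z$ variables now give $d=d'$ on $Y$. In particular, the unrooted trees induced on $Y$ agree. The cherries of $T|Y$ therefore have edge-disjoint paths in $T'$ as well.

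Let $\gamma$ be the common gamma density. Apply Lemma 2A to $\{a,b\}$ and a subset of the given cherries with total length $z$. Comparing the two models gives
$$
\int_0^\infty\big(y_{ab}(s)-y'_{ab}(s)\big)\gamma(s)e^{-sz}\,ds=0, \tag{2A}
$$
where $y'_{ab}$ denotes the function for $\mathcal N'$.

If the profiles differ, the proof of Theorem 3 shows that $y_{ab}-y'_{ab}$ has at most $2m+1$ positive zeros. Apply Lemma 1A again, now to $(y_{ab}-y'_{ab})\gamma$. It shows that (2A) holds for at most $2m+1$ values of $z\ge0$, a contradiction. ∎

**Proof of Theorem 6.** For (a), apply Lemma 3A with $Y=O$. Paths between taxa of $X\setminus O$ use no edge within the clade $O$.

For (b), delete the converging edges from each tree. Each tree falls into at most $m+1$ components. Hence some set $Y$ of taxa lies in a single component of each tree and satisfies
$$
|Y|\ge\frac{N}{(m+1)^2}\ge(2m+6)h.
$$
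All pairs in $Y$ are free in both CDMs.

Each of the $|Y|-1$ internal nodes of $T|Y$ lies on a path from its root to the parent of a cherry. Such a path contains at most $h$ internal nodes. So $T|Y$ has at least $(|Y|-1)/h\ge2m+5$ cherries. By Lemma 3A, $\alpha=\alpha'$, and these are also cherries of the unrooted tree induced by $T'$ on $Y$.

Fix $a,b\in X$. In either tree, their path meets the subtree spanned by $Y$ in a path, possibly empty. If this intersection uses an edge on the branch from a cherry's parent to one of its leaves, it has an endpoint on that branch. It therefore shares edges with at most two cherry paths.

After discarding at most four cherries, at least $2m+1$ remain. Their partial sums, including the empty sum, give $2m+2$ distinct values. Lemma 3A now gives $\varphi_{ab}=\varphi'_{ab}$. ∎

## Appendix E Proofs of the upper bounds in Theorems 7 and 8

### E.1 Estimating moments

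**Lemma 4A.** *Assume (3), suppose all distances are at most $D$, and let $r\ge600D$. There is a constant $C_1=C_1(D,\Pi,\Lambda)$ with the following property. Using at most $e^{C_1r}$ loci, each of length at most $e^{C_1r}\log N$, steps 2, 3 and 4.1 of Algorithm 1 give*
$$
|\hat\mu_i-\mu_i|\le2D(200D)^i\,2^{-r} \tag{3A}
$$
*for all pairs and all $i<r$, with probability at least $0.95$.*

*Proof.* Put $W=3r\Delta$. The intervals $I_j$ lie in $[1,W]$, and $W\le r$. By (3), the middle third of each has probability at least $\Delta e^{-\Lambda W}/(3\Lambda)$. Thus $n=e^{O(r)}$ loci suffice for every middle third to contain a true rate, with probability at least $0.98$.

Choose $\varepsilon=e^{-O(r)}$ small enough that
$$
\varepsilon e^W\le\Delta/6,\qquad (12e)^r\varepsilon(1+2De^W)\le D2^{-r}.
$$
By Hoeffding's inequality, loci of length $O(\varepsilon^{-2}\log(nN))$ make every $\hat y_{ab}$ accurate to within $\varepsilon$, with probability at least $0.98$. We work on the intersection of these two events.

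At each locus, $|e^{-\hat s}-e^{-s}|\le\varepsilon$. If either $s$ or $\hat s$ is at most $W$, it follows that
$$
|\hat s-s|\le2\varepsilon e^W\le\Delta/3.
$$
Step 3 therefore succeeds. Let $x_1<\dots<x_r$ be the selected estimated rates. They satisfy $|x_i-x_j|\ge|i-j|\Delta$.

Each profile is supported in $[0,D]$, since $L_{ab}\le d(a,b)$. By (1A) and $x_j\ge1$, the value interpolated at $x_j$ is within $\varepsilon'=\varepsilon(1+2De^W)$ of
$$
F(x_j),\qquad\text{where }F(s)=\int\varphi_{ab}(u)e^{-su}\,du.
$$
On $[0,W]$, Taylor's theorem gives
$$
\Big|F(s)-\sum_{i<r}\mu_i\frac{(-s)^i}{i!}\Big|\le D\frac{(DW)^r}{r!}\le D(3eD\Delta)^r.
$$
So the interpolating polynomial and this Taylor polynomial differ by at most $\varepsilon'+D(3eD\Delta)^r$ at every node.

The coefficient of $s^i$ in the $j$th Lagrange basis polynomial has absolute value at most
$$
\frac{2^{r-1}W^{r-1-i}}{\Delta^{r-1}(j-1)!\,(r-j)!}.
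$$
The sum of these bounds over $j$ is $(12r)^{r-1}W^{-i}/(r-1)!\le(12e)^rW^{-i}$. Also $i!\,W^{-i}\le(r/W)^i=(200D)^i$. Therefore
$$
|\hat\mu_i-\mu_i|\le(200D)^i\big[(12e)^r\varepsilon'+D(36e^2/600)^r\big].
$$
Since $36e^2/600<1/2$, this proves (3A). ∎

We use the lemma in the following form. Suppose a family of polynomials has degrees at most $2J$ and coefficients bounded by $e^{O(J)}$, with an absolute implied constant. If $r=C_0J$ and $C_0=C_0(D)$ is large enough, then (3A) gives all their integrals against all profiles to within $e^{-J}$. This takes $e^{O(J)}\log N$ sites.

### E.2 Proof of Theorem 7(a)

For $w=\sin^2(\theta/2)$,
$$
P_J(w)=\left(\frac{\sin(J\theta/2)}{\sin(\theta/2)}\right)^4.
$$
For $w<0$ the same formula holds with hyperbolic sines, so $P_J(w)\ge J^4$. For $0\le w\le J^{-2}$ we have $0\le\theta\le\pi/J$, so $P_J(w)\ge(2J/\pi)^4$. Thus $P_J$ is non-negative everywhere, and
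$$
P_J(w)\ge J^4/7\quad(w\le J^{-2}),\qquad P_J(w)\le w^{-2}\quad(0<w\le1).
$$

Fix a pair, write $L=L_{ab}$, and let $z\in[0,D]$. Since $D/J^2\le f$, the profile equals $1$ on $(L-D/J^2,L)$. If $z\le L$, this interval alone gives
$$
\Psi(z)\ge\frac{DJ^2}{7}\ge\frac{4D^2}{\eta}.
$$
If $z\ge L+\eta$, then
$$
\Psi(z)\le\int_0^L\frac{D^2}{(z-u)^2}\,du\le\frac{D^2}{\eta}.
$$

The absolute values of the coefficients of $T_J$ sum to at most $3^J$. So the polynomials $u\mapsto P_J((z-u)/D)$ have coefficients bounded by $e^{O(J)}$, uniformly in $z$. With probability at least $0.95$, every $\Psi(z)$ and every $\mu_0$ is therefore estimated to within $e^{-J}\le\eta$.

It follows that $|\hat L-L|<\eta$. By (2),
$$
|\hat d(a,b)-d(a,b)|<3\eta<f/2.
$$
For each quartet, the correct sum of distances is smaller than the other two by at least $2f$. Each estimated sum has error less than $f$. All quartets are therefore resolved correctly, and they determine the tree.

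Finally, a path from the root has at most $D/f$ internal edges, so $N\le2^{1+D/f}$. Since $J=O(f^{-1/2})$, the number of sites is $e^{O(J)}\log N=\exp(O(f^{-1/2}))$. ∎

### E.3 Proof of Theorem 8(a)

Normalize $P_J(\sin^2(\theta/2))$ to a probability density $K_J$ on $[-\pi,\pi]$. This is the Jackson kernel. The bounds in Section E.2, together with $P_J\le J^4$ on $[0,1]$, give
$$
K_J(\theta)=O\big(\min\{J,J^{-3}\theta^{-4}\}\big),\qquad\int|\theta|K_J(\theta)\,d\theta=O(1/J).
$$

Under the substitution $u=D\sin^2(\theta/2)$, the indicator of $[0,z]$ becomes the indicator of a symmetric arc. Translating an arc by $\theta$ changes its indicator by at most $2|\theta|$ in $L^1$. Convolution with $K_J$ therefore gives a polynomial $Q_z(u)$, of degree at most $2J$ and with values in $[0,1]$ on $[0,D]$, such that
$$
\int_0^D\big|Q_z-\mathbf 1_{[0,z]}\big|\,du=O(D/J).
$$

The Chebyshev coefficients of $Q_z$ are bounded by $2$, so its ordinary coefficients are bounded by $e^{O(J)}$. Lemma 4A thus estimates $\Phi_{ab}(z)$ to within $O(D/J)+e^{-J}$, uniformly over pairs and $z\in[0,D]$. Beyond $D$ the function $\Phi_{ab}$ is constant. Taking $J$ to be a large multiple of $D/\eta$ completes the proof. ∎

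## Appendix F Proofs of the lower bounds in Theorems 7 and 8

Both proofs use one observation. Suppose the site distributions of two CDMs at rate $s$ satisfy
$$
d_{\mathrm{TV}}\le(k^3+2)e^{8s-J}\qquad\text{for all }s\ge0. \tag{4A}
$$
Take $n$ sites in total, divided into loci in any way, and use the same locus rates for both models. There are at most $n$ loci. Separate out the event that some rate exceeds $J/16$. By (3), for $J\ge16$ the total variation distance between the two datasets, including their rates, is at most
$$
n\big(\Lambda e^{-J/(16\Lambda)}+(k^3+2)e^{-J/2}\big).
$$
A test that is correct with probability $0.95$ under both models requires this distance to be at least $0.9$. For large $J$ it follows that $n\ge e^{c'J}$, where $c'>0$ depends only on $k$ and $\Lambda$.

### F.1 Proof of Theorem 7(b)

We use the notation of Appendix C. Let $K=\lfloor1/(8f)\rfloor$. Consider the $2^K$ words made of $K$ blocks, each of which is $\mathsf{AD}$ or $\mathsf{BD}$, with every epoch of duration $f$. Their common total duration is at most $1/4$.

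Use the operator norm induced by the $\ell^1$ norm. Each of the three rate matrices has norm at most $6$. Expanding the product of exponentials gives
$$
\mathbf M_w(s)=\sum_{i\ge0}\mathbf C_{w,i}\frac{(2s)^i}{i!},\qquad\|\mathbf C_{w,i}\|\le1.
$$

The matrices $\mathbf C_{w,0},\dots,\mathbf C_{w,J-1}$ have $k^6J$ entries in total, all in $[-1,1]$. Divide $[-1,1]$ into at most $3e^J$ intervals of length at most $e^{-J}$. If $J=\lfloor c_0\sqrt K\rfloor$ for a small constant $c_0=c_0(k)>0$, then
$$
(3e^J)^{k^6J}<2^K.
$$
So there are distinct words $w,w'$ whose corresponding entries all lie in the same intervals. For these words,
$$
\|\mathbf M_w(s)-\mathbf M_{w'}(s)\|
\le k^3e^{2s-J}+2\sum_{i\ge J}\frac{(2s)^i}{i!}
\le(k^3+2)e^{2es-J}.
$$

Delete their common initial blocks. This multiplies the difference by the inverse of the matrix of those blocks, which has norm at most $e^{2s}$. The remaining words have equal duration. One begins with $\mathsf{AD}$ and the other with $\mathsf{BD}$. Their CDMs have different unrooted principal trees, and they satisfy (4A) because $2e+2<8$.

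Both CDMs belong to $\mathcal M(D,f)$. Their distances are at most $1$. Their two internal edges have lengths $f$ and at least $1/4$. After each speciation, the separated taxa diverge for time at least $f$. Since $J$ is of order $f^{-1/2}$, the observation above proves the claim. ∎

### F.2 Proof of Theorem 8(b)

Let $U_J$ be the Chebyshev polynomial of the second kind, and put $\sigma(u)=\operatorname{sign}U_J(8u-1)$ on $(0,1/4)$. Then $\sigma$ is orthogonal to every polynomial of degree less than $J$. To see this, substitute $8u-1=\cos\theta$. The function $\operatorname{sign}\sin((J+1)\theta)$ has only Fourier frequencies that are positive multiples of $J+1$. For $i<J$, the function $\cos^i\theta\sin\theta$ has frequencies at most $J$.

Define two profiles by
$$
\varphi_\pm=\frac{1\pm\sigma}{2}\ \text{ on }(0,1/4),\qquad
\varphi_\pm=1\ \text{ on }(1/4,1/2),\qquad
\varphi_\pm=0\ \text{ elsewhere}.
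$$
Each is the profile of $a,b$ in a clock epoch CDM on $(o,(a,b))$, with root at time $1/2$ and no convergence involving $o$. An interval of length $x$ on which the profile is $1$ corresponds to divergence for time $x/2$. One on which it is $0$ corresponds to convergence for time $x$. Both profiles have integral $3/8$, so in both CDMs $a$ and $b$ split at time $5/16$.

The law of the partition of $\{o,a,b\}$ by most recent reset is determined by four probabilities: those that $\{o,a\}$, $\{o,b\}$, $\{o,a,b\}$ and $\{a,b\}$ each display a single draw. In both models the first three are $e^{-s}$, $e^{-s}$ and $e^{-19s/16}$. The fourth is $1-y_\pm(s)$. Only the probabilities of the partitions $o\,|\,ab$ and $o\,|\,a\,|\,b$ can therefore differ. By orthogonality and Taylor's theorem,
$$
d_{\mathrm{TV}}\le|y_+(s)-y_-(s)|
=s\left|\int_0^{1/4}\sigma(u)e^{-su}\,du\right|
\le s\frac{(s/4)^J}{J!}\le e^{2s-J}.
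$$
Thus (4A) holds.

The function $\sigma$ has $J+1$ intervals of constant sign, and one of them has length at least $1/(4(J+1))$. Across that interval, $\Phi_+-\Phi_-$ changes by this much. Hence
$$
\sup_u|\Phi_+(u)-\Phi_-(u)|\ge\frac1{8(J+1)}.
$$
Choose $J$ of order $1/\eta$ so that the right side exceeds $2\eta$. An estimator with uniform error at most $\eta$ then distinguishes the two CDMs, and so requires at least $e^{c/\eta}$ sites. ∎
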